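# The Price of Averaging in Cooperative Heavy-Tailed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cooperative stochastic bandit with heavy-tailed rewards when agents can share only weighted sums of their rewards, which is what a consensus protocol computes. We determine the minimax group regret for every fixed budget of at least $K-1$ such averages. With $M$ agents, $K$ arms, gaps of order $\Delta$, bounded moments of order $1+\varepsilon$ and an expected budget of $K-2+d$ averages, it has order
$$\Delta^{-1/\varepsilon}M\ln\Big(1+\frac{H^{\alpha}}{M}\Big),\qquad H=MT\Delta^{1+1/\varepsilon},\qquad \alpha=\frac{1+\varepsilon}{1+\varepsilon(2+\varepsilon)d},$$
up to an additive delay term. The lower bound allows arbitrary adaptive weights and arbitrary use of private rewards. The matching algorithm combines random mixtures of empirical means with a real Reed–Solomon code. We also show that a large group needs $\Theta(\ln H)$ averages to match the centralized regret, and that estimating a mean at the optimal rate with confidence $1-\delta$ needs $\Theta(\ln(1/\delta))$ linear measurements.

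## 1 Introduction

In the cooperative bandit problem, $M$ agents on a connected graph $\mathcal G$ face the same $K$-armed bandit. In round $t=1,\dots,T$, agent $v$ pulls an arm $A_{v,t}$ and receives an independent reward $X_{v,t}$ with mean $\mu_{A_{v,t}}$. With $\mu_*=\max_a\mu_a$, the agents seek to minimize the *group regret*
$$R_{\mathcal G}(T)=MT\mu_*-\mathbb E\sum_{v,t}\mu_{A_{v,t}}.$$

Many algorithms for this problem communicate by *running consensus*, in which agents repeatedly average their values with those of their neighbors. The protocol is linear, so the reward statistics it delivers are weighted sums. This suits light tails, where the empirical mean concentrates well. Under heavy tails, one outlier can ruin a sum.

Dubey and Pentland (2020) examined this conflict. They bounded the regret of a consensus algorithm by $O(T^{2/3})$ under finite variance, argued that averaging is incompatible with robust estimation, and obtained logarithmic regret by forwarding individual rewards instead. They did not prove a lower bound for averaging. We ask the quantitative question that their discussion raises: *how much can a group learn from a given number of averages?*

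**Contributions.** Our first contribution is a lower bound for every policy that communicates through a limited number of averages (Theorem 1). The weights may have any sign, may mix arms and reuse samples, and may depend on earlier answers. Answers have infinite precision, so the bound does not come from counting bits.

Next, we give an algorithm, Coded Consensus, that matches the bound (Theorem 3). Under finite variance, budgets of $K-1$, $K$ and $K+1$ averages give the exponents $\alpha=1/2$, $2/7$ and $1/5$. Each additional average protects all the arms at once.

Finally, we treat growing budgets. Order $\ln H$ averages are necessary and sufficient for a large group to attain the centralized regret $\Delta^{-1/\varepsilon}\ln H$ (Theorem 2 and Proposition 1). The same argument shows that no estimator can attain the optimal heavy-tailed deviation rate with asymptotically fewer linear measurements than median-of-means (Corollary 1).

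## 2 Related Work

**Cooperative Decision-Making.** Landgren et al. (2016) and Martínez-Rubio et al. (2019) analyze consensus for sub-Gaussian bandits. Under heavy tails, Howson et al. (2024) remove the graph factor from the leading term of the bound of Dubey and Pentland (2020), again by forwarding rewards. Wang and Xu (2025) use median-of-means on heavy-tailed random graphs, and Feng et al. (2026) study asymmetric information. We know of no earlier regret lower bound that isolates the linearity of communication.

**Heavy-Tailed Bandits.** Bubeck et al. (2013) obtain logarithmic regret with robust estimators and show that the empirical mean concentrates only polynomially. Vakili et al. (2013) obtain $O(T^{1/(1+\varepsilon)})$ regret with empirical means. The exponent in the case $d=1$ of our upper bound is theirs. Devroye et al. (2016) study optimal deviation rates when access to the samples is unrestricted.

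**Linear Measurements.** Lower bounds for adaptive linear measurements are known in sparse recovery (Arias-Castro et al., 2013; Price and Woodruff, 2013). Here we need the exact polynomial order of a small error probability, with independent samples. Our proof applies the FKG inequality to the variances of a Gaussian mixture, a device used for random surfaces by Buchholz (2021) and Sellke (2024). The resulting inequality resembles one of Regev and Stephens-Davidowitz (2017) for lattices. We also use the change of basis of Lewis (1978). Our algorithm borrows analog codes for impulse noise (Wolf, 1983) and retransmission after a failed check (Forney, 1968).

## 3 Preliminaries

**Heavy-Tailed Instances.** Fix $\varepsilon\in(0,1]$ and $K\ge2$, and put
$$p=1+\varepsilon,\qquad q=p/\varepsilon,\qquad k=K-1.$$
For $0<\Delta\le1\le\Gamma$, the class $\mathcal E(\Delta,\Gamma)$ contains the instances in which every arm satisfies $\mathbb E|X|^p\le1$, the optimal arm is unique, and every other arm has gap in $[\Delta,\Gamma\Delta]$. Detecting a gap $\Delta$ takes order $\Delta^{-q}$ pulls. We therefore define the effective horizon $H=MT\Delta^q$, and assume $H\ge1$. Note that $\Delta^{1-q}=\Delta^{-1/\varepsilon}$.

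**Cooperative Problem Setting.** The *public history* consists of a shared random seed and the answers to all averages so far.

**Definition 1 (Averaging Policy).** Using only the public history, an averaging policy may do two things.

1. It may *schedule* pulls, by assigning arms to any set of agents in the coming round.
2. It may request an *average* $\sum_{v,t}w_{v,t}X_{v,t}$, with any real weights, over past scheduled pulls. Every agent learns the answer.

An unscheduled agent chooses its arm by any rule based on the public history and its own past actions and rewards. The policy is *fully scheduled* if it schedules every pull.

Restricting averages to scheduled pulls is what makes communication linear. Otherwise, an agent could encode a nonlinear function of its rewards in its choice of arm.

**Definition 2 (Budget).** For an integer $B\ge1$, a policy has budget $B$ if it requests at most $B+\frac12$ averages in expectation on every instance in $\mathcal E(\Delta,\Gamma)$.

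The extra $\frac12$ permits occasional repetition. Our lower bounds apply in particular to a hard cap of $B$.

The graph enters through the number $\tau$ of rounds needed to compute a batch of averages. Summing along a shortest-path tree gives $\tau\le2\,\mathrm{diameter}(\mathcal G)$. Alternatively, let $P$ be a symmetric consensus matrix with simple eigenvalue $1$. Applying $(P-\lambda I)/(1-\lambda)$ for each other eigenvalue $\lambda$ gives the exact mean within $M-1$ rounds. Agents use only the result of this computation. Our lower bounds hold even for $\tau=0$.

**Exponents.** For $B\ge K-1$, put
$$d=B-K+2,\qquad \beta=\frac{(p+1)d-1}{q}=\varepsilon d+\frac{d-1}{q},\qquad \alpha=\frac1{1+\beta}.$$
This is the exponent $\alpha$ in the abstract.

**Standard Tools.** We use two published inequalities.

- *von Bahr and Esseen (1965).* Independent centered variables satisfy $\mathbb E|\sum_iX_i|^p\le2\sum_i\mathbb E|X_i|^p$.
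- *FKG (Karlin and Rinott, 1980).* If a density $\pi$ on $(0,\infty)^n$ satisfies $\pi(x)\pi(x')\le\pi(x\wedge x')\pi(x\vee x')$, then bounded coordinatewise increasing functions have nonnegative covariance under $\pi$.

The norm $|\cdot|$ is Euclidean. Positive constants $c,C$ may change from line to line and never depend on $M,T,\Delta,\tau$ or sample sizes.

## 4 Lower Bounds

We begin with a fixed budget. Complete proofs of all results are in the appendix.

**Theorem 1 (Fixed Budget).** *There is $\Gamma_0=\Gamma_0(K)$ with the following property. For every $B\ge K-1$ there are $c,\Delta_0>0$, depending only on $\varepsilon,K,B$, such that for $\Gamma\ge\Gamma_0$ and $\Delta\le\Delta_0$, every averaging policy with budget $B$ satisfies*
$$\sup_{\mathcal E(\Delta,\Gamma)}R_{\mathcal G}(T)\ge c\,\Delta^{-1/\varepsilon}M\ln\Big(1+\frac{H^\alpha}{M}\Big).$$
*For fully scheduled policies, the right side can be replaced by $c\,\Delta^{-1/\varepsilon}H^\alpha$.*

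*Proof (sketch).* Consider $n$ samples and gaps of order one. An outlier large enough to move an average by a constant can occur with probability of order $n^{-\varepsilon}$. Ordinary fluctuations of an average have size $n^{-1/q}$. Since the $B$ answers must determine $K-1$ unknown differences, $d$ outliers suffice to imitate a change of the optimal arm. Their sizes must satisfy $d-1$ constraints to precision $n^{-1/q}$, for a total probability of order $n^{-\beta}$. We prove this as a pointwise inequality between densities for every measurement matrix, which also covers adaptive weights. A change of measure accounts for private rewards.

**Remark 1.** For fixed $B$ and $M$, the bound has order $M\Delta^{-1/\varepsilon}\ln T$ as $T\to\infty$. A bounded budget thus eventually improves on isolated play by at most a factor independent of $M$.

**Remark 2.** Linearity and heavy tails are both needed. If rewards are sub-Gaussian, or if agents may truncate them before summing, one batch of $K-1$ sums gives logarithmic regret by exploring and then committing.

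The constants in Theorem 1 depend on $B$. The next bound is uniform in $B$.

**Theorem 2 (Growing Budget).** *There are $C,\Delta_0>0$, depending only on $\varepsilon,K$, such that the following holds for $\Gamma\ge2$ and $\Delta\le\Delta_0$. If an averaging policy with budget $B$ has regret at most $W\Delta^{-1/\varepsilon}$ on $\mathcal E(\Delta,\Gamma)$, then*
$$\ln H\le C\Big(\frac WM+B\ln\Big(2+\frac WB\Big)\Big).$$
*In particular, if $W\le a\ln H$ and $M\ge2Ca$, then $B\ge c\ln H$, where $c>0$ depends only on $a,\varepsilon,K$.*

The same construction applies to the deviation rate that robust UCB algorithms require.

**Corollary 1 (Linear Mean Estimation).** *For every $a>0$ there are $c,C>0$, depending only on $a,\varepsilon$, with the following property. Let $\delta\le1/e$ and $n\ge C\ln(1/\delta)$. Suppose an estimator sees $n$ i.i.d. samples only through $B\ge1$ adaptive linear measurements. If, for every law with $\mathbb E|X|^p\le1$,*
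$$\mathbb P\Big(|\hat\mu-\mu|>a\big(\ln(1/\delta)/n\big)^{\varepsilon/(1+\varepsilon)}\Big)\le\delta,$$
*then $B\ge c\ln(1/\delta)$.*

Median-of-means attains this rate with $O(\ln(1/\delta))$ block sums (Bubeck et al., 2013).

## 5 Coded Consensus

Let $\theta=(\mu_{j+1}-\mu_1)_{j\le k}$. Let $G$ be the $B\times k$ Vandermonde matrix $G_{ij}=i^{j-1}$, with rows $G_i$. Any $k$ rows are independent, so a nonzero vector $Gx$ has at least $d$ nonzero entries. The algorithm measures the entries of $G\theta$ and accepts only if the answers are nearly consistent.

**Algorithm 1: Coded Consensus.** The inputs are a block length $b$ and the constant $L$ of Lemma 7.

1. For each $i\le B$, schedule $2b$ fresh pulls of every arm, spread across the agents. Split them into two halves of $b$ pulls per arm. Let $\theta_i',\theta_i''\in\mathbb R^k$ be the two empirical versions of $\theta$.
2. Draw independent $U_i$ uniformly from $[0,1]$, and request the $B$ averages
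$$Y_i=G_i\big(U_i\theta_i'+(1-U_i)\theta_i''\big).$$
3. Let $\hat\theta$ minimize $|Y-G\hat\theta|$. If the minimum exceeds $Lb^{-1/q}$, return to step 1.
4. The *candidate* is the arm with the largest entry of $(0,\hat\theta_1,\dots,\hat\theta_k)$.

Idle agents are scheduled on arm 1. The code ensures that a large undetected error needs at least $d$ corrupted averages. The random weights make it unlikely that the corruptions agree with one another.

If $H^\alpha\le M$, take $b=\lceil H^\alpha\Delta^{-q}\rceil$ and let all agents commit to the candidate. Otherwise, take $b=\lceil M\Delta^{-q}\rceil$ and let each agent check the candidate privately. Put
$$\ell_0=1+(1+\beta)\ln(H^\alpha/M),\qquad \ell_j=2^j\ell_0,\qquad \ell_*=1+\ln(T\Delta^q).$$
In stage $j=0,1,\dots$, the agent uses fresh pulls and median-of-means to select the best arm with error probability at most $e^{-\ell_j}$. It commits to the selected arm if that arm is the candidate, or if $\ell_j\ge\ell_*$.

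**Theorem 3.** *For $B\ge K-1$, this policy has budget $B$. On $\mathcal E(\Delta,\Gamma)$, it satisfies*
$$R_{\mathcal G}(T)\le C\Delta^{-1/\varepsilon}M\ln\Big(1+\frac{H^\alpha}{M}\Big)+C\Delta M(\tau+1),$$
*where $C$ depends only on $\varepsilon,K,B,\Gamma$. The fully scheduled version, with $b=\lceil H^\alpha\Delta^{-q}\rceil$ and no private check, has regret at most $C\Delta^{-1/\varepsilon}H^\alpha+C\Delta M(\tau+1)$.*

*Proof (sketch).* Measure errors in units of $b^{-1/q}$. Random mixing ensures that the error of an average falls in a given unit interval at distance $x$ with probability $O(x^{-p-1})$. A moment bound alone gives only $O(x^{-p})$. Summing along the code shows that the candidate is wrong with probability $O((b\Delta^q)^{-\beta})$. We balance this against the cost of exploration.

**Remark 3.** Theorems 1 and 3 match up to constants once $(\tau+1)\Delta^q\le\ln(1+H^\alpha/M)$. When $\tau=0$, the additive term is also necessary, since all agents play the first round without information.

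**Remark 4.** Algorithm 1 does not itself use the gaps. With $b=\lceil(MT)^\alpha\rceil$ and no private check, the same proof gives regret $O((MT)^\alpha+M(\tau+1))$ on each fixed instance with a unique optimal arm.

For a logarithmic budget, the standard median-of-means argument matches Theorem 2.

**Proposition 1.** *A fully scheduled policy with at most $(K-1)(2\lceil\ln H\rceil+1)$ averages has regret at most $C\Delta^{-1/\varepsilon}(1+\ln H)+C\Delta M(\tau+1)$ on $\mathcal E(\Delta,\Gamma)$, where $C$ depends only on $\varepsilon,K,\Gamma$.*

## 6 Conclusion

We determined the cost of linear communication in cooperative heavy-tailed bandits. A fixed budget gives the exponent $\alpha$, and the full benefit of cooperation requires a logarithmic budget.

Several questions remain. We have not optimized the dependence on $K$ and $\Gamma$. Our algorithm meets its budget in expectation, and the exact exponent under a hard cap may be larger. The lower bounds are minimax: the gap scale is fixed, but the hard distributions in Theorem 1 may depend on the horizon. Finally, our model counts the averages that agents consult. It does not capture the limited memory of a rule that consults a new average every round and forgets the old ones.

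## A Appendix

### A.1 Reduction to Linear Measurements

For a density $F$ on $\mathbb R^n$ and a matrix $A$ with orthonormal rows, let $F^A(y)$ be the integral of $F$ over $\{x:Ax=y\}$. This is the density of $AX$ when $X\sim F$.

**Lemma 1 (Adaptive Measurements).** *Let $n\ge B'$. Suppose $F_1^A(y)\ge\gamma F_0^A(y)$ for every $B'\times n$ matrix $A$ with orthonormal rows and every $y$. For any rule making at most $B'$ adaptive linear measurements, the law of the answers under $F_1$ is at least $\gamma$ times their law under $F_0$.*

*Proof.* Condition on the rule's randomness. By Gram–Schmidt and padding, we may assume it makes exactly $B'$ orthonormal measurements. Let $A(y)$ be the matrix it uses when the answers are $y$.

At step $j$, apply an orthogonal map to the last $n-j+1$ coordinates so that coordinate $j$ becomes the $j$th answer. This map depends only on the first $j-1$ coordinates, so each step preserves Lebesgue measure by Fubini's theorem. Integrating out the last $n-B'$ coordinates shows that the answers have density $y\mapsto F^{A(y)}(y)$. Apply the hypothesis at each $y$. ∎

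**Definition 3 (Hard Pair).** An $(n,B',\gamma,S)$-pair, with $S\ge1$, consists of priors on disjoint sets $\Theta_0,\Theta_1\subset\mathbb R^k$ and positive densities $h_{\theta,j}$ on $\mathbb R$, for $\theta\in\Theta_0\cup\Theta_1$ and $j\le k$, with these properties.

- **(a)** The largest of $0,\theta_1,\dots,\theta_k$ exceeds each of the others by an amount in $[1,\Gamma]$. It is zero on $\Theta_0$ and positive on $\Theta_1$.
- **(b)** The density $h_{\theta,j}$ has mean $\theta_j$ and $p$th absolute moment at most $S$.
- **(c)** For $\theta\in\Theta_0$ and $\theta'\in\Theta_0\cup\Theta_1$, we have $h_{\theta,j}(x)\le e^{S(1+|x|)}h_{\theta',j}(x)$.
- **(d)** Fix any labels $j(1),\dots,j(n)$. Draw $\theta$ from a prior, and then independent $X_i\sim h_{\theta,j(i)}$. For any $B'$ adaptive linear measurements, the law of the answers under the prior on $\Theta_1$ is at least $\gamma$ times their law under the prior on $\Theta_0$.

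**Lemma 2 (Reduction).** *Suppose an $(n,B',\gamma(n),S)$-pair exists for every $n\ge B'$, and let $\Delta\le S^{-1/p}$. Suppose that on every instance of $\mathcal E(\Delta,\Gamma)$, a policy has regret at most $W\Delta^{-1/\varepsilon}$ and requests at most $B'$ averages with probability at least $\eta$. Then*
$$W\ge cH\gamma(n)e^{-CW/M},\qquad n=\max\{B',\lceil C(1+W)\rceil\},$$
*where $c,C$ depend only on $\varepsilon,K,S,\eta$. For fully scheduled policies, the exponential factor can be omitted.*

*Proof.* Since $\gamma(n)\le1$, we may assume $W\le\eta H/32$.

*Instances.* Put $m=S^{1/\varepsilon}\Delta^q\le1$. Arm 1 always pays zero. A pull of arm $j+1$ is *active* with probability $m$. It pays $\Delta X/m$ with $X\sim h_{\theta,j}$ if active, and zero otherwise. Its mean is $\Delta\theta_j$ and its $p$th moment is at most $S\Delta^pm^{-\varepsilon}=1$, so the instance is in $\mathcal E(\Delta,\Gamma)$. Let $\mathbb P_0,\mathbb P_1$ be the laws of the run under the two priors.

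Let $n_v$ count the pulls of arms other than 1 by agent $v$. Then $\sum_v\mathbb E_0n_v\le W\Delta^{-q}$. Hence at least half of the agents satisfy $\mathbb E_0n_v\le2W\Delta^{-q}/M$. Fix such an agent $v$.

Generate rewards from independent stacks. Agent $v$ has its own stack for each arm. The scheduled pulls of the other agents read one *shared* stack per arm, in a fixed order. Their unscheduled pulls read further stacks, which affect neither the public history nor agent $v$.

*A likely event.* Let $N=\lceil8W\Delta^{-q}/\eta\rceil$. Let $\Psi$ be the sum of $S(1+|X|)$ over the active pulls of $v$. Let $E$ be the event that all of the following hold.

1. At most $B'$ averages are requested.
2. At most $N$ entries in total are read from the shared stacks of arms $2,\dots,K$.
3. The first $N$ entries of those stacks contain at most $n$ active entries in total.
4. $n_v\le T/2$.
5. $\Psi\le C_1W/M$.

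The count in condition 3 has mean $kNm\le C(1+W)$. Also $\mathbb E_0\Psi\le mS(1+S)\mathbb E_0n_v\le CW/M$. With suitable constants, Markov's inequality shows that each of conditions 2–5 fails with probability at most $\eta/8$. Thus $\mathbb P_0(E)\ge\eta/2$.

*Change of measure.* Fix $\theta^\circ\in\Theta_0$. Let $\mathbb P_0^\circ,\mathbb P_1^\circ$ be the same two experiments, except that the stacks of $v$ use the parameter $\theta^\circ$. For fixed $\theta$, the likelihood ratio for this change is a product over the active entries that $v$ reads. Property (c) and condition 5 give
$$\mathbb P_0(E)\le e^{C_1W/M}\mathbb P_0^\circ(E),\qquad \mathbb P_1^\circ(E)\le e^{C_1W/M}\mathbb P_1(E).$$

In the modified experiments, condition on all policy randomness, the stacks of $v$, and the activity marks of the shared stacks. These are independent of $\theta$ and have the same law in both experiments. We can now decide $E$ by simulating the public history and agent $v$, stopping when one of conditions 1–3 fails. This takes at most $B'$ adaptive linear measurements of at most $n$ active entries. After padding with unused entries, property (d) gives $\mathbb P_1^\circ(E)\ge\gamma(n)\mathbb P_0^\circ(E)$. Therefore
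$$\mathbb P_1(E)\ge\tfrac\eta2\,\gamma(n)e^{-2C_1W/M}.$$

Under $\mathbb P_1$, arm 1 has gap at least $\Delta$, so $v$ loses at least $\Delta T/2$ on $E$. Summing over at least $M/2$ agents proves the claim.

For a fully scheduled policy, let every pull read the shared stacks. Then $n_v$ is determined by the public history, and neither condition 5 nor the change of measure is needed. ∎

### A.2 Lower Bound for a Fixed Budget

We construct an $(n,B,cn^{-\beta},S)$-pair for every $n\ge B$. Constants in this subsection depend only on $\varepsilon,K,B$.

**Lemma 3 (The Means).** *There are $\Gamma_0,\rho,t_*>0$ and compact sets $\Theta_0,\Theta_1$ of positive volume, depending only on $K$, that satisfy (a) with $\Gamma=\Gamma_0$ and have the following property. For every unit vector $w$ with $\max_jw_j\ge k^{-1/2}$, there is an interval $I_w\subset[0,t_*]$ of length $\rho$ such that $\Theta_0+tw\subset\Theta_1$ for all $t\in I_w$.*

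*Proof.* Let $\theta^\circ=-(1,2,\dots,k)$. Let $O$ be the open set on which $0,\theta_1,\dots,\theta_k$ are distinct and have positive maximum. Along a ray $\theta^\circ+tw$, each pairwise difference is affine in $t$ and nonzero at $t=0$. So for each admissible $w$, some $t_w>0$ gives $\theta^\circ+t_ww\in O$. Choose a closed ball in $O$ of radius $3\rho_w$ about this point.

The neighborhoods $\{w':t_w|w'-w|<\rho_w\}$ cover the compact set of admissible directions. Take a finite subcover. Let $\Theta_1$ be the union of the corresponding balls, and let $\rho$ be the minimum of $1/4$ and their values $\rho_w$. Let $\Theta_0$ be the closed ball of radius $\rho$ about $\theta^\circ$. For $w'$ in the neighborhood of $w$, the interval $[t_w,t_w+\rho]$ works.

By compactness, all pairwise differences are bounded above and away from zero. Dilating the construction gives (a). ∎

**The Noise.** Put $r=n^{-1/q}$ and $\kappa=n^{-\varepsilon}=r^p\le r$. Let $D$ be the first time that a standard Brownian motion with drift $1/(rn)$ reaches $r$. Given $D$, let $\xi\sim N(0,D)$. The first-passage Laplace transform gives
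$$\mathbb Ee^{iu\xi}=\exp\Big(\tfrac1n-\sqrt{n^{-2}+r^2u^2}\Big)\in\big[e^{-r|u|},\,e^{1/n-r|u|}\big].\tag{1}$$
We have $\mathbb ED=r^2n$. Comparison with zero drift gives $\mathbb P(\sqrt D>x)\le r/x$. Splitting at $x=rn$ and using $r^pn^\varepsilon=1$,
$$\mathbb ED^{p/2}\le\int_0^{rn}p\,r\,x^{p-2}dx+(rn)^{p-2}r^2n=\frac p\varepsilon+1.$$

Next put $Q=1+t_*\sqrt{2(2B)^d}$. Let $\zeta$ be symmetric and infinitely divisible, with no Gaussian part and with Lévy measure
$$\kappa x^{-2}dx\quad\text{on }0<|x|\le2BQn.$$
Its jumps of size at most one contribute variance $2\kappa$. The other jumps form a compound Poisson sum. By von Bahr–Esseen, that sum has $p$th moment at most $4\kappa(2BQn)^\varepsilon/\varepsilon$. Hence $\mathbb E|\zeta|^p\le C$.

Take $g\sim N(0,1)$, $\xi$ and $\zeta$ independent. Use uniform priors, and let $h_{\theta,j}$ be the density of
$$\theta_j+g+\xi\quad(\theta\in\Theta_0),\qquad\qquad\theta_j+g+\xi+\zeta\quad(\theta\in\Theta_1).$$
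Property (b) holds by the moment bounds. The density $h$ of $g+\xi$ is a mixture of centered Gaussians with variance at least one, so $h(x+z)\ge e^{-|x||z|-z^2/2}h(x)$. Together with $\mathbb P(|\zeta|\le C)\ge1/2$, this gives (c).

For (d), condition on the terms $g$, which have the same law under both priors. By Lemma 1, it then suffices to compare the densities of $AX$ for a fixed $B\times n$ matrix $A$ of rank $B$.

**Lewis Position.** Multiplying $A$ on the left by an invertible matrix preserves density ratios. Discard its zero columns and call the others $a_i$. The function $\sum_i|Ra_i|-\ln|\det R|$ attains a minimum over invertible $R$, since its first term is a norm. Differentiating along $(I+tE)R$, for arbitrary matrices $E$, shows that after replacing $A$ by $RA$,
$$a_i=\lambda_iu_i,\qquad|u_i|=1,\qquad\sum_i\lambda_iu_iu_i^\top=I,\qquad\sum_i\lambda_i=B.\tag{2}$$
In particular, $|w|\le\sum_i|a_i\cdot w|\le\sqrt B\,|w|$ for all $w\in\mathbb R^B$.

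From now on, $\xi$ and $\zeta$ denote vectors of independent copies. Put $\Sigma=\sum_iD_ia_ia_i^\top$, and let $\varphi_\Sigma$ be the $N(0,\Sigma)$ density. Then $A\xi$ has density $f=\mathbb E\varphi_\Sigma$.

**Lemma 4 (No Narrow Peaks).** *For all $y,z\in\mathbb R^B$,*
$$f(y+z)+f(y-z)\ge2e^{-C|z|^2/r^2}f(y).$$

*Proof.* By (1) and (2), the Fourier transform $\hat f(w)=\mathbb Ee^{-w^\top\Sigma w/2}$ satisfies
$$e^{-r\sqrt B|w|}\le\hat f(w)\le e^{1-r|w|}.\tag{3}$$
Integrating over $w$ shows that $\mathbb E\det\Sigma^{-1/2}<\infty$. Let $\pi$ be the law of $(D_i)$ reweighted by $\det\Sigma^{-1/2}$. For $i\ne j$,
$$\partial_i\partial_j\ln\det\Sigma^{-1/2}=\tfrac12(a_i^\top\Sigma^{-1}a_j)^2\ge0,$$
so $\pi$ satisfies the FKG condition.

The function $e_y=\exp(-y^\top\Sigma^{-1}y/2)$ increases in every $D_i$, and $f(y)=f(0)\,\mathbb E_\pi e_y$. Also $e_{y+z}+e_{y-z}=2e_ye_z\cosh(y^\top\Sigma^{-1}z)\ge2e_ye_z$. The FKG and Jensen inequalities give
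$$f(y+z)+f(y-z)\ge2f(y)\,\mathbb E_\pi e_z\ge2f(y)\exp\big(-\tfrac12\mathbb E_\pi z^\top\Sigma^{-1}z\big).$$
Finally, Gaussian integration and (3) give
$$\mathbb E_\pi z^\top\Sigma^{-1}z=\frac{\int(z\cdot w)^2\hat f(w)\,dw}{\int\hat f(w)\,dw}\le\frac{C|z|^2}{r^2}.\qquad∎$$

Define the $B\times k$ matrix $V$ by $V\theta=\sum_i\theta_{j(i)}a_i$. The next lemma proves (d) with $\gamma=cn^{-\beta}$.

**Lemma 5 (Domination).** *For every $y\in\mathbb R^B$,*
$$\int_{\Theta_1}\mathbb Ef(y-V\theta-A\zeta)\,d\theta\ge c\,n^{-\beta}\int_{\Theta_0}f(y-V\theta)\,d\theta.$$

*Proof.* The Lévy measure $\Lambda$ of $A\zeta$ is the sum over $i$ of the images, under $t\mapsto tu_i$, of
$$\kappa\lambda_it^{-2}dt\quad\text{on }0<|t|\le2BQn\lambda_i.$$

*Step 1: discarding jumps.* Let $Z$ be symmetric and infinitely divisible, with no Gaussian part and with Lévy measure at most $\Lambda$. Its characteristic function is at least
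$$\exp\Big(-C\kappa\sum_i|a_i\cdot w|\Big)\ge e^{-Cr|w|}.$$
Apply the truncation inequality $\mathbb P(|Z_j|>2/u)\le u^{-1}\int_{-u}^u(1-\mathbb Ee^{itZ_j})\,dt$ to each coordinate. It gives $\mathbb P(|Z|\le Cr)\ge1/2$. By symmetry and Lemma 4,
$$\mathbb Ef(x-Z)\ge cf(x)\qquad\text{for all }x.\tag{4}$$

Let $s=\min_{|\theta|=1}|V\theta|$, so that $s\le B$ by (2). If $s=0$, take a unit vector $w\in\ker V$, with its sign chosen so that $\max_jw_j\ge k^{-1/2}$. Integrating (4), with $Z=A\zeta$, over a translate $\Theta_0+tw\subset\Theta_1$ proves the lemma. Assume from now on that $s>0$.

*Step 2: keeping $d$ jumps.* Let $J=\{i:\lambda_i\ge1/(2n)\}$. Then $\sum_{i\in J}\lambda_iu_iu_i^\top\succeq I/2$. Let $\Lambda_1$ be the sum over $i\in J$ of the images, under $z\mapsto szu_i$, of
$$\frac{\kappa\lambda_i}{BQ^2}\,dz\quad\text{on }[-Q,Q].$$
We have $\Lambda_1\le\Lambda$. Indeed, $sQ\le2BQn\lambda_i$ for $i\in J$, and $1/(sBQ^2)\le t^{-2}$ for $|t|\le sQ$. The total mass of $\Lambda_1$ is at most 2.

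Write $A\zeta$ as a compound Poisson sum with intensity $\Lambda_1$, plus an independent remainder. Remove the remainder by (4), and keep only the event that the Poisson sum has exactly $d$ jumps. For $\mathbf i=(i_1,\dots,i_d)\in J^d$, let $U_{\mathbf i}$ be the matrix with columns $u_{i_1},\dots,u_{i_d}$, and let $\lambda_{\mathbf i}=\prod_j\lambda_{i_j}$. We obtain
$$\mathbb Ef(x-A\zeta)\ge c\kappa^d\sum_{\mathbf i\in J^d}\lambda_{\mathbf i}\int_{[-Q,Q]^d}f(x-sU_{\mathbf i}z)\,dz.\tag{5}$$

*Step 3: cancelling a change of the means.* Choose a unit vector $e$ with $|Ve|=s$. Let $\Pi$ project onto the orthogonal complement of $V(e^\perp)$. This space has dimension $B-(k-1)=d$, and we identify it with $\mathbb R^d$. By Cauchy–Binet,
$$\sum_{\mathbf i\in J^d}\lambda_{\mathbf i}\det(\Pi U_{\mathbf i})^2=d!\,\det\Big(\sum_{i\in J}\lambda_i(\Pi u_i)(\Pi u_i)^\top\Big)\ge2^{-d}.$$
Call $\mathbf i$ *good* if $\det(\Pi U_{\mathbf i})^2\ge\frac12(2B)^{-d}$. Each squared determinant is at most one, and the weights sum to at most $B^d$. So the good tuples have total weight at least $2^{-d-1}$.

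Fix a good tuple. By Cramer's rule and Hadamard's inequality, the solution of $\Pi U_{\mathbf i}z=-\Pi Ve/s$ satisfies $\|z\|_\infty\le\sqrt{2(2B)^d}$. By the definition of $\Pi$, some $e'\perp e$ satisfies $V(e+e')+sU_{\mathbf i}z=0$. Dividing by $|e+e'|\ge1$ gives a unit vector $w$ and a vector $z^*$ with
$$Vw+sU_{\mathbf i}z^*=0,\qquad\|z^*\|_\infty\le\sqrt{2(2B)^d}.\tag{6}$$
Since $s\le|Vw|\le s\|z^*\|_1$, we also have $|z^*|\ge d^{-1/2}$. Change both signs, if necessary, so that $\max_jw_j\ge k^{-1/2}$.

*Step 4: integration.* Consider the map
$$(\theta,t,z')\mapsto(\theta+tw,\ tz^*+z'),\qquad\theta\in\Theta_0,\quad t\in I_w,\quad z'\perp z^*,\quad|z'|\le r.$$
It is injective with Jacobian $|z^*|$. Its image lies in $\Theta_1\times[-Q,Q]^d$, by Lemma 3 and the choice of $Q$. By (6),
$$\int_{\Theta_1}\int_{[-Q,Q]^d}f(y-V\theta-sU_{\mathbf i}z)\,dz\,d\theta\ge\rho|z^*|\int_{\Theta_0}\int_{z'\perp z^*,\,|z'|\le r}f(y-V\theta-sU_{\mathbf i}z')\,dz'\,d\theta.$$
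For $d=1$, the inner integral on the right is evaluation at zero. In general, its domain is symmetric and $|sU_{\mathbf i}z'|\le Cr$ there. By Lemma 4, the right side is at least
$$c\,r^{d-1}\int_{\Theta_0}f(y-V\theta)\,d\theta.$$
Sum over good tuples in (5), and use $\kappa^dr^{d-1}=n^{-\beta}$. ∎

**Proof of Theorem 1.** Let $W\Delta^{-1/\varepsilon}$ be the worst-case regret. By Markov's inequality, the policy requests at most $B$ averages with probability at least $1/(2B+2)$. Lemma 2, with the pair above, gives
$$W(1+W)^\beta e^{CW/M}\ge cH.$$
Since $H\ge1$, this forces $W\ge c$, and so $1+W\le CW$. Raising to the power $\alpha$ gives $We^{CW/M}\ge cH^\alpha$. With $u=W/M$,
$$H^\alpha/M\le Cue^{Cu}\le e^{2Cu}-1.$$
This is the first claim. For fully scheduled policies the exponential factor is absent, and $W\ge cH^\alpha$. ∎

### A.3 Lower Bound for a Growing Budget

**Lemma 6.** *For $\Gamma\ge2$ and $n\ge B'$, there is an $(n,B',\gamma,4)$-pair with $\gamma=(3+3n/B')^{-4B'}$.*

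*Proof.* Let $\Theta_0=\{(-1,\dots,-1)\}$ and $\Theta_1=\{(1,-1,\dots,-1)\}$. Every density is $N(-1,1)$, except that label 1 under $\Theta_1$ has the law of $1+\sigma g$. Here $g\sim N(0,1)$, and $\sigma$ is independent with $\mathbb P(\sigma\ge x)=x^{-3}$ for $x\ge1$.

Property (a) is clear, and (b) holds because $\mathbb E\sigma^2=3$. Restricting to $\sigma\le2$ shows that the exceptional density is at least $\frac7{16}e^{2x}$ times the $N(-1,1)$ density. This gives (c).

For (d), condition on the entries with other labels and pad, so that all $n$ labels equal 1. Let $A$ have $B'$ orthonormal rows and columns $a_i$, and put $v=A\mathbf 1$. A basic optimal solution of $\min\{\|z\|_1:Az=v\}$ has support $J$ of size at most $B'$, and satisfies $\|z\|_1\le n$.

Put $t_i=1+|z_i|$. The event that $\sigma_i\in[t_i,2t_i]$ for all $i\in J$ has probability $\prod_{i\in J}\frac78t_i^{-3}$. On this event, Cauchy–Schwarz shows that the conditional covariance of $AX$ satisfies
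$$\Sigma=I+\sum_i(\sigma_i^2-1)a_ia_i^\top\succeq I+vv^\top/B'.$$
The two means of $AX$ differ by $2v$. For every $y$,
$$(y-2v)^\top\Sigma^{-1}(y-2v)=\sup_w\big[2w\cdot(y-2v)-w^\top\Sigma w\big]\le|y|^2+4B'.$$

Let $\Sigma_0$ be $\Sigma$ without the terms $i\in J$. Since $|a_i|\le1$ and $\Sigma_0\succeq I$, we have $\det\Sigma\le\det\Sigma_0\prod_{i\in J}4t_i^2$ on the event. The matrix $\Sigma_0$ is independent of the event, and $\mathbb E\Sigma_0\preceq3I$. Jensen's inequality gives $\mathbb E\det\Sigma_0^{-1/2}\ge3^{-B'/2}$. The density ratio is therefore everywhere at least
$$\Big(\frac{7e^{-2}}{16\sqrt3}\Big)^{B'}\prod_{i\in J}t_i^{-4}\ge(3+3n/B')^{-4B'},$$
by the arithmetic–geometric mean inequality. Apply Lemma 1. ∎

**Proof of Theorem 2.** Apply Lemmas 2 and 6 with $B'=2B+1$ and $\eta=1/2$. The constants do not depend on $B$. Take logarithms and use $\ln(2+W)\le B\ln(2+W/B)$ to obtain the inequality.

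If $W\le a\ln H$ and $M\ge2Ca$, then $u=(\ln H)/B$ satisfies $u\le2C\ln(2+au)$. Hence $u$ is bounded. ∎

**Proof of Corollary 1.** Put $\ell=\ln(1/\delta)$ and $\Delta=2a(\ell/n)^{1/q}$. The assumption on $n$ ensures $\Delta\le4^{-1/p}$. Build rewards from the two label-1 laws of Lemma 6 as in Lemma 2. They have means $-\Delta$ and $\Delta$, and the expected number of active samples is at most $C\ell$.

Take $n'=\max\{B,\lceil4C\ell\rceil\}$. Under the first law, the event that $\hat\mu<0$ and at most $n'$ samples are active has probability at least $1-1/e-1/4>1/3$. Under the second, it has probability at most $\delta$. Conditioning on the activity marks and applying (d) gives
$$\delta\ge\tfrac13(3+3n'/B)^{-4B}.$$
Thus $\ell/B\le C\ln(2+C\ell/B)$, so $\ell/B$ is bounded. ∎

### A.4 Regret of Coded Consensus

Put $r=b^{-1/q}$. In one pass through steps 1–3, let $N=(Y-G\theta)/r$. Its coordinates are independent.

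**Lemma 7 (Decoding).** *There are $L,C$, depending only on $\varepsilon,K,B$, such that a pass is rejected with probability at most $1/(2B+1)$, and for all $x>0$,*
$$\mathbb P\big(\text{the pass is accepted and }|\hat\theta-\theta|\ge xr\big)\le Cx^{1-(p+1)d}.$$

*Proof.* Write $N_i=U_iN_i'+(1-U_i)N_i''$, where $N_i',N_i''$ are the independent normalized errors of the two halves. By von Bahr–Esseen, both have $p$th moment at most $C$. The least-squares residual is at most $r|N|$. Markov's inequality therefore provides $L$.

We claim that for each fixed $w>0$ and all real $a$,
$$\mathbb P(|N_i-a|\le w)\le C_w(1+|a|)^{-p-1}.\tag{7}$$
Changing signs and enlarging $C_w$, we may assume $a\ge\max\{1,2w\}$. The event requires $\max\{N_i',N_i''\}\ge a/2$, which has probability at most $Ca^{-p}$. The probability that both variables are at least $a/4$ is at most $Ca^{-2p}\le Ca^{-p-1}$. In the remaining case they differ by at least $a/4$. The uniform weight then puts $N_i$ in the given interval with conditional probability at most $8w/a$. This proves (7).

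It suffices to treat $x\ge\sqrt k$. On the event in the lemma, round $(\hat\theta-\theta)/r$ to $z\in\mathbb Z^k$. Then $|z|\ge x/2$ and $|N-Gz|\le C$. By (7), the probability is at most
$$C\sum_{z\in\mathbb Z^k,\ |z|\ge x/2}\ \prod_{i=1}^B(1+|G_iz|)^{-p-1}.$$

Consider a shell $t\le|z|<2t$. Since any $k$ rows of $G$ are independent, at most $k-1$ rows satisfy $|G_iz|<ct$. Choose a set $J$ of exactly $k-1$ rows containing them. The other $d$ rows contribute at most $Ct^{-(p+1)d}$ to the product.

For fixed $J$, the vector $z$ is determined by the integers $(G_iz)_{i\in J}$ and one further integer $G_{i_0}z$, with $i_0\notin J$. The latter takes at most $Ct$ values. The sum of $\prod_{i\in J}(1+|G_iz|)^{-p-1}$ over the former converges. So the shell contributes at most $Ct^{1-(p+1)d}$. Summing over dyadic shells proves the lemma. ∎

We also record the median-of-means calculation. Take blocks of $\lceil C\Delta^{-q}\rceil$ pulls per arm. By von Bahr–Esseen, an empirical difference errs by at least $\Delta/2$ with probability at most $1/(4e)$. The median of an odd number $s$ of independent copies errs by this much with probability at most
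$$2^s(4e)^{-s/2}=e^{-s/2}.\tag{8}$$
Thus, for $\ell\ge1$, an agent can identify the best arm with error probability $e^{-\ell}$ using $C\ell\Delta^{-q}$ pulls.

**Proof of Theorem 3.** We analyze the procedure as if it always finishes. Stopping at round $T$ only reduces the costs being counted.

By Lemma 7, the expected number of passes is at most $1+1/(2B)$, so the policy has budget $B$. A pass takes at most $\lceil2bKB/M\rceil+\tau$ rounds. The expected regret of Algorithm 1 is therefore at most
$$C\Delta b+C\Delta M(\tau+1).\tag{9}$$
The candidate is optimal if $|\hat\theta-\theta|<\Delta/2$. Lemma 7, with $x=\Delta/(2r)$, gives
$$\mathbb P(\text{wrong candidate})\le C(b\Delta^q)^{-\beta}.\tag{10}$$

First take $b=\lceil H^\alpha\Delta^{-q}\rceil$, with no private check. By (10), committing costs at most
$$C\Delta MT\,H^{-\alpha\beta}=C\Delta^{-1/\varepsilon}H^\alpha.$$
Together with (9), this proves the fully scheduled bound. It also proves the main bound when $H^\alpha\le M$, since then $M\ln(1+H^\alpha/M)\ge H^\alpha\ln2$.

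Now suppose $H^\alpha>M$, so that $b=\lceil M\Delta^{-q}\rceil$. The candidate is wrong with probability at most $CM^{-\beta}$. The definitions give
$$\ell_*=\ell_0+\beta\ln M,\qquad T\Delta^qe^{-\ell_0}\le M^\beta,\qquad T\Delta^qe^{-\ell_*}\le1.$$

If the candidate is optimal, an agent reaches stage $j\ge1$ with probability at most $e^{-\ell_{j-1}}$. Its check uses at most $C\ell_0\Delta^{-q}$ pulls in expectation. It commits incorrectly with probability at most $e^{-\ell_*}$.

If the candidate is wrong, the check uses at most $C\ell_*\Delta^{-q}$ pulls. The agent commits incorrectly only if some stage selects a wrong arm. This has probability at most $\sum_je^{-\ell_j}\le2e^{-\ell_0}$.

Each agent's regret after Algorithm 1 is therefore at most
$$C\Delta^{-1/\varepsilon}\Big[\ell_0+T\Delta^qe^{-\ell_*}+M^{-\beta}\big(\ell_*+T\Delta^qe^{-\ell_0}\big)\Big]\le C\Delta^{-1/\varepsilon}\ell_0.$$
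Sum over agents, add (9), and use $1\le\ell_0\le C\ln(1+H^\alpha/M)$. ∎

**Proof of Proposition 1.** Take $s=2\lceil\ln H\rceil+1$ in (8). Request the $s$ block averages of each of the $K-1$ differences, and commit to the best arm according to their medians. Exploration costs at most $Cs\Delta^{-1/\varepsilon}+C\Delta M(\tau+1)$. The error probability is at most $K/H$, so committing costs at most $C\Delta^{-1/\varepsilon}$. ∎
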